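# The Bit Cost of Transfer in Causally Abstracted Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causally abstracted multi-armed bandit (CAMAB), an agent that has solved a fine-grained bandit passes a summary, such as its best action or its expected rewards, to an agent facing a coarser bandit. We ask how long the summary must be when the abstraction is exact, but the first agent does not yet know its reward map.

Consider $K$ actions, a horizon $T$, and a worst-case regret target $R$ below a small constant times $\min\{T,\sqrt{KT}\}$. Suppose that the number $N$ of base reward values exceeds a fixed polynomial in $KT/R$, and let $L=\log\min\{K,KT/R^2\}$. For arbitrary reward maps, $\Theta(K(T/R)^2L\log N)$ bits are necessary and sufficient, and raw reward samples attain this bound.

For order-preserving maps, and a first agent that knows its own model, there are two regimes. Once $R/\sqrt T$ exceeds a threshold of order $\sqrt{\log K\log\log K}$, the cost is $\Theta((KT/R)L)$ bits, independently of $N$. When $R/\sqrt T$ is below a small constant, it is $\Theta((KT/R)\log(NR/T))$ bits. In particular, for $T\ge K$, a summary of $o(\sqrt{KT})$ bits cannot improve on the minimax rate of learning from scratch.

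## 1 Introduction

The same decision problem is often modelled at several resolutions. Zennaro et al. [2024] formalised this situation as a CAMAB: a *base* and an *abstracted* causal bandit linked by a causal abstraction. They organised transfer methods by the quantity that is carried from one bandit to the other. `TOpt` carries the optimal action, `IMIT` the actions taken, and `TExp` the expected rewards. A fourth method carries the individual rewards. They also showed that an exact abstraction need not preserve the optimal action, even when its reward map preserves order.

These quantities can all be recorded before the abstraction is chosen, which is what makes them useful for offline transfer. For instance, an advertiser may archive the results of a campaign long before another team decides how spending should be bucketed into rewards. It is then natural to look for a better summary, one that is about as short as a list of means and serves whichever abstraction comes later. We show that, in the worst case, there is none, and we determine how long a summary has to be.

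**Contributions.** We define transfer protocols with a bit budget (Sec. 3) and state our main bounds (Sec. 4). They concern exact abstractions, sufficiently large base reward domains, and regret targets below the rate of learning from scratch. For arbitrary reward maps we prove that transferring individual rewards is optimal up to a constant factor (Sec. 5.1). For order-preserving maps we prove a lower bound that needs only three abstracted reward values, and we match it, for targets somewhat above $\sqrt T$, with a sketch that contains no reward values (Sec. 5.2). For targets below a small multiple of $\sqrt T$, we show that a table of quantiles is optimal (Sec. 5.3). A narrow window of targets between these two regimes remains open.

## 2 Background

We write $\log$ for the base-2 logarithm, and information is measured in bits. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

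**Causal MABs.** A causal multi-armed bandit consists of a structural causal model, a reward variable, and a set of interventions called actions [Lattimore et al., 2016]. Our base bandit has $K\ge2$ actions and a reward $Y$ with $N$ values, which we identify in increasing order with $[N]=\{1,\dots,N\}$. Action $a$ gives $Y$ the law $P_a$. Every tuple $P=(P_1,\dots,P_K)$ arises from a model with graph $X\to Y$.

**Causal Abstraction.** An abstraction maps the variables and values of the base model to those of the abstracted model [Rischel, 2020]. We take the map on actions to be the identity, and write $\alpha:[N]\to[0,1]$ for the *reward map*. It is *order-preserving* if it is non-decreasing. We assume that the abstraction is *exact*, meaning that it has zero interventional consistency error. The abstracted reward of action $a$ then has law $\alpha_\#P_a$.

Let $\mu_a$ be the mean of this law and $\mu^*=\max_a\mu_a$. The regret of the abstracted agent is $T\mu^*-\mathbb E\sum_{t\le T}\mu_{a_t}$.

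**Standard Tools.** We use two published results.

- The algorithm `MOSS` has regret at most $49\sqrt{kn}$ over $n$ rounds of any $k$-armed stochastic bandit with rewards in $[0,1]$ [Audibert and Bubeck, 2009].
- The empirical distribution function $\hat F$ of $n$ independent samples from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>r)\le2e^{-2nr^2}$. This is the DKW inequality [Massart, 1990].

## 3 Transfer Protocols

**Definition 3.1 (Protocol).** A $B$-bit protocol consists of an encoder and a policy. They share a random seed $\omega$, which contains all of their internal randomness.

- The base agent knows $P$ but not $\alpha$. It sends a message $W\in\{0,1\}^B$ computed from $(P,\omega)$.
- The abstracted agent knows $\alpha$ but not $P$. It plays $T$ rounds, choosing each action from $(W,\alpha,\omega)$ and the abstracted rewards it has seen.

The protocol may depend on $K$, $T$, $N$ and the regret target.

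This model is generous to the agents. Our lower bounds therefore also hold when the base agent has only finitely many samples, or when the abstraction may be inexact. A base agent that knew $\alpha$ could achieve zero regret with $\lceil\log K\rceil$ bits, so everything beyond this is the price of summarising first.

## 4 Measuring the Cost of Transfer

**Definition 4.1 (Bit cost).** $B_{\rm all}(R)$ is the least $B$ for which some $B$-bit protocol has regret at most $R$ for every $P$ and every $\alpha$. The cost $B_{\rm ord}(R)$ is defined in the same way for order-preserving $\alpha$.

Both costs are zero when $R\ge\min\{T,49\sqrt{KT}\}$, because the abstracted agent can run `MOSS` alone. From now on we assume

$$0<R\le c\min\{T,\sqrt{KT}\},\qquad c=(25\cdot1280^2)^{-1}.\tag{1}$$

We make no attempt to optimise constants. Define

$$L=\log\min\{K,\,KT/R^2\},\qquad H=\lceil\log K\rceil,\qquad\lambda=\lceil\ln(4H)\rceil,\qquad\Lambda=H\lambda .$$

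Then $L\ge1$, and $\Lambda$ grows like $\log K\log\log K$.

**Theorem 4.2 (Arbitrary reward maps).** *Assume (1) and $N\ge(KT/R)^{16}$. Then*

$$B_{\rm all}(R)\asymp K\,(T/R)^2\,L\,\log N .$$

**Theorem 4.3 (Order-preserving reward maps).** *Assume (1) and $N\ge KT/R$. Then*

$$(KT/R)\,L\ \lesssim\ B_{\rm ord}(R)\ \lesssim\ (KT/R)\log(NR/T).$$

*There is a universal constant $C$ such that the left bound is tight when $R\ge C\sqrt{\Lambda T}$. The right bound is tight when $R\le c\sqrt T$.*

Theorem 4.2 combines Props. 5.1 and 5.2. Theorem 4.3 combines Props. 5.4, 5.6, 5.7 and 5.8. Taking $R=c\sqrt{KT}$ shows how many bits are needed before transfer can change the rate at all.

**Corollary 4.4 (Short summaries do not help).** *Let $T\ge K$, and let a protocol have worst-case regret at most $c\sqrt{KT}$.*

1. *For order-preserving maps with $N\ge\sqrt{KT}/c$, it sends $\Omega(\sqrt{KT})$ bits.*
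2. *For arbitrary maps with $N\ge(\sqrt{KT}/c)^{16}$, it sends $\Omega(T\log N)$ bits.*

A summary with $b$ bits per action thus leaves the worst-case regret at order $\sqrt{KT}$ once $T/(Kb^2)$ exceeds a constant. This covers the action sent by `TOpt`, the means and counts sent by `TExp`, and any fixed number of moments or quantiles stored to $b$ bits. It holds however the abstracted agent uses them.

All our lower bounds hide one good action among several. Set

$$d=\Big\lfloor\frac{T}{640R}\Big\rfloor,\qquad\Delta=\frac1{16d},\qquad m=\max\Big\{1,\frac{25T}{d^2}\Big\}.\tag{2}$$

Roughly, $m$ is the number of actions that the abstracted agent has time to examine.

**Definition 4.5 (Hidden action).** Let $(P,Z,J)$ be random and independent of $\omega$, and let $\alpha$ be a function of $Z$. We say that $J$ is *hidden among $n$ actions* if $Z$ determines a set $A$ of $n$ actions and laws $Q_1,\dots,Q_K,Q^+$ such that:

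1. given $Z$, the action $J$ is uniform on $A$;
2. $\alpha_\#P_J=Q^+$ has mean $\frac12+\Delta$, every $Q_a$ has mean $\frac12$, and $\alpha_\#P_a=Q_a$ for $a\ne J$;
3. $\mathrm{KL}(Q_a\|Q^+)\le1/(8d^2)$ nats for all $a\in A$.

**Lemma 4.6 (Cost of one hidden action).** *If $J$ is hidden among $n\ge2m$ actions and a protocol has regret at most $R$ on every instance $(P,\alpha)$ that can occur, then $I(W;J\mid Z,\omega)\ge0.4\log(n/m)$.*

Since the base agent does not know $\alpha$, one message must reveal the hidden action of many reward maps.

**Lemma 4.7 (Cost of many hidden actions).** *Let $P$ be a function of independent uniform permutations $\sigma_1,\dots,\sigma_D$ of $[K]$. Suppose that for each $(i,x)\in[D]\times[K]$ there is a reward map under which $\sigma_i(x)$ is hidden among $x$ actions, with*

$$Z=(\sigma_1,\dots,\sigma_{i-1},\sigma_i(x+1),\dots,\sigma_i(K)).$$

*Then a protocol with regret at most $R$ on all these instances has $B\ge DKL/20$.*

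## 5 Transferring Information under a Bit Budget

We consider three quantities to transfer, each with a matching lower bound. Proofs are in App. A.

### 5.1 Transfer of rewards

The base agent can send $n$ sampled rewards per action, as suggested by Zennaro et al. [2024, App. D.1]. The abstracted agent applies $\alpha$ to them, keeps the $k$ actions with the highest averages, and runs `MOSS` on those.

**Proposition 5.1 (Cost of samples).** *For suitable $n$ and $k$, this protocol has regret at most $R$ for all $P$ and $\alpha$, and sends $O(K(T/R)^2L\log N)$ bits.*

Exact knowledge of $P$ and unlimited computation do not yield a shorter message.

**Proposition 5.2 (Samples are optimal).** *If $N\ge(KT/R)^{16}$, then $B_{\rm all}(R)\gtrsim K(T/R)^2L\log N$. This holds even if $\alpha$ is restricted to take values in $\{0,1\}$.*

### 5.2 Transfer of ranks

Order-preserving maps are easier, but they still defeat short summaries.

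**Example 5.3.** Let the base reward take values in $\{-3,\dots,3\}$. Action $a\in\{1,2\}$ puts mass $\frac14$ on each of $-3,0,3$ and mass $\frac18$ on each of $\pm a$. Let $\alpha_x$ equal $0$ below $-x$, equal $\frac12$ on $[-x,x)$, and equal $1$ from $x$ on. The two actions have the same base mean. Under $\alpha_x$, for $x\in\{1,2\}$, action $x$ has mean $\frac9{16}$ and the other action has mean $\frac12$.

The next result stacks $d$ copies of this example, each with $K$ actions.

**Proposition 5.4 (Lower bound for order-preserving maps).** *If $N\ge KT/R$, then $B_{\rm ord}(R)\gtrsim(KT/R)L$. This holds even if $\alpha$ takes only the values $0,\frac12,1$.*

If the base values are equally spaced, all base means in this construction coincide. The exact expected rewards then say nothing about the instance. Three abstracted values are needed for the factor $K$: for two-valued order-preserving maps, $O((T/R)\log(KN))$ bits suffice (App. A.9).

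The bound does not involve $N$, so a matching protocol cannot afford to name even one reward value. We describe each action only by its position within the pooled law.

Fix integers $d,k\ge1$ and let $M=\lceil2dK/k\rceil$. In the upper bounds $d$ is a free parameter, not the value in (2). Let $F_a$ be the distribution function of $P_a$, and let $\bar F=\frac1K\sum_aF_a$. Let $G_a:[0,1]\to[0,1]$ interpolate linearly between the points $(\bar F(y),F_a(y))$ for $y=0,\dots,N$. This is well defined, since $\bar F(y)=\bar F(y')$ implies $F_a(y)=F_a(y')$. The *rank sketch* consists of the integers

$$g_a(i)=\lfloor d\,G_a(i/M)\rfloor,\qquad a\in[K],\ i\in[M].$$

These form $K$ non-decreasing sequences, so the sketch takes $K\lceil\log\binom{M+d}{d}\rceil$ bits.

The abstracted agent cannot tell from the sketch which ranks $\alpha$ sends to which rewards. It learns this by playing. With $g_a(0)=0$, put

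$$G_a^-(i)=g_a(i-1)/d,\qquad G_a^+(i)=(g_a(i)+1)/d .$$

A subscript $S$ denotes an average over $a\in S$. Suppose the agent plays $n$ independent uniform actions from $S$, and let $\hat F$ be the empirical distribution function of the rewards. For a radius $r>0$, it computes

$$\hat\imath(z)=\min\{i:G_S^+(i)\ge\hat F(z)-r\},\qquad U_a=\int_0^1\big(1-G_a^-(\hat\imath(z))\big)\,dz.\tag{3}$$

Let $F'_a$ be the distribution function of $\alpha_\#P_a$.

**Lemma 5.5 (Shared confidence bounds).** *Let $\alpha$ be order-preserving and $|S|\ge k/2$.*

1. *If $\|\hat F-F'_S\|_\infty\le r$, then $U_a\ge\mu_a$ for all $a\in S$, and $U_S-\mu_S\le2r+3/d$.*
2. *In all cases, $\mathbb E\frac1{|S|}\sum_{a\in S}(U_a-\mu_a)_+\le r+\frac1{2\sqrt n}+\frac3d$.*

One batch of samples thus bounds every action in $S$, with an average slack that does not grow with $|S|$. Alg. 1 uses this to halve $S$ until at most $k$ actions remain.

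---

**Algorithm 1** `TRank` (abstracted agent; stops after $T$ rounds)

**Input:** rank sketch, integers $d,k$

1. Let $q$ be the point mass on action 1, and let $v=0$.
2. **For** epochs $p=0,1,2,\dots$:
   1. Set $S=[K]$ and $\mathcal C=\{q\}$.
   2. **While** $|S|>k$, make a *pass*. Set $s=|S|$, and for steps $j=0,\dots,p$:
      - Play $\lambda4^j$ independent uniform actions from $S$. Compute (3) from these rewards, with radius $r_j=3^{p-j}2^{-p}$.
      - If $j<p$, set $S\leftarrow\{a\in S:U_a>v\}$, and end the pass if $|S|\le s/2$.
      - If $j=p$, keep in $S$ only the $\lfloor|S|/2\rfloor$ actions with largest $U_a$. Add the uniform distribution on them to $\mathcal C$.
   3. Add each action of $S$ to $\mathcal C$.
   4. Run `MOSS` for $k4^p$ rounds, treating each element of $\mathcal C$ as an arm.
   5. Let $q$ be the average of the distributions that `MOSS` selected, and $v$ the average reward that it received.

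---

**Proposition 5.6 (Regret of `TRank`).** *If $\Lambda\le k\le T$ and $\alpha$ is order-preserving, then `TRank` has regret $O(\sqrt{kT}+T/d)$ for every $N$. Consequently, $B_{\rm ord}(R)\lesssim(KT/R)L$ whenever $R\ge C\sqrt{\Lambda T}$.*

### 5.3 Transfer of quantiles

For smaller targets, the base agent sends the *quantile table* $(\lfloor dF_a(y)\rfloor)_{a,y}$. The abstracted agent always plays the action that is best according to the table.

**Proposition 5.7 (Cost of quantiles).** *If $N\ge KT/R$, the table with $d=\lceil T/R\rceil$ gives regret at most $R$ for order-preserving maps, and takes $O((KT/R)\log(NR/T))$ bits.*

**Proposition 5.8 (Quantiles are optimal below $\sqrt T$).** *If $N\ge KT/R$ and $R\le c\sqrt T$, then $B_{\rm ord}(R)\gtrsim(KT/R)\log(NR/T)$. This holds even if $\alpha$ takes only the values $0,\frac12,1$.*

Letting $N\to\infty$ separates the two regimes. A message of bounded length can guarantee regret $C\sqrt{\Lambda T}$ on all base domains at once, but no message of bounded length can guarantee $c\sqrt T$.

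## 6 Related Work

CAMABs are due to Zennaro et al. [2024], whose negative results concern particular algorithms. Dyer et al. [2025] transfer in the opposite direction and prove a regret upper bound. Transfer with causal bounds [Zhang and Bareinboim, 2017] or with biased offline data [Cheung and Lyu, 2024] places no limit on what the learner may retain from the source.

Amani et al. [2023] bound the regret of a two-armed learner with little side information about the best arm, and use this to prove a communication lower bound for distributed linear bandits. Shufaro et al. [2025] relate Bayesian regret to accumulated information. Lemma 4.6 is an argument of the same kind, with the sharp factor $\log(n/m)$. Our bounds grow with $T$ because the message must serve many reward maps.

The closest result to Theorem 4.2 is due to Gopalan et al. [2025]. One party holds a distribution on $n$-bit strings, and the other must estimate the mean of a parity to accuracy $\varepsilon$ with error probability $\delta$. They prove a tight one-way bound of $\Omega(n\log(1/\delta)/\varepsilon^2)$ bits. The factor $(T/R)^2\log N$ is therefore known for estimation under a single distribution. Liberty et al. [2016] earlier showed that sampling is near-optimal for itemset sketches. Our receiver needs only one good action out of $K$, and may sample for itself. Both freedoms can reduce the cost, as App. A.9 and Prop. 5.6 show, so bounds for estimation do not carry over directly.

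Several techniques are borrowed. The chain-rule arguments follow augmented indexing [Miltersen et al., 1998], and quantile tables are folklore. App. A.4 uses the fourth-moment method [Berger, 1997]. The halving in `TRank` follows median elimination [Even-Dar et al., 2006]. Settling many items with a few random queries is also the idea behind inference dimension [Kane et al., 2017].

## 7 Conclusion

We studied how much of a base bandit must be kept for an exact abstraction that is chosen later. For large base domains and targets satisfying (1):

(i) With arbitrary reward maps, individual rewards are an optimal summary, up to a constant factor.

(ii) With order-preserving maps and $R\ge C\sqrt{\Lambda T}$, ranks are optimal. The cost is linear rather than quadratic in $T/R$, and does not depend on $N$.

(iii) With order-preserving maps and $R\le c\sqrt T$, quantiles are optimal.

Three questions remain. For $c\sqrt T<R<C\sqrt{\Lambda T}$, our bounds on $B_{\rm ord}$ differ by a factor of order $\log(NR/T)/\log K$. We have not determined the cost for base domains smaller than those in our theorems. Finally, our upper bounds assume exactness, and extending `TRank` to inexact abstractions is open.

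## A Proofs

In the lower bounds, $d$, $\Delta$ and $m$ are given by (2). By (1), $d\ge T/(1280R)$, so $m\le\max\{1,R^2/(cT)\}$. Since $KT/R^2\ge c^{-2}$, it follows that

$$m\le\max\{1,K/4\},\qquad\log(K/m)\ge L/2,\qquad m=1\ \text{ if }R\le c\sqrt T.\tag{4}$$

### A.1 Proof of Lemma 4.6

Let $\tau=1+\lfloor\min\{T/2,d^2/25\}\rfloor$, and let $E$ be the event that $J$ is played at least $\tau$ times. We compare three experiments.

*The true experiment $\mathbb P$.* Outside $E$, at least $T/2$ rounds have gap $\Delta$. Hence

$$\mathbb P(E^c)\le\frac{2R}{\Delta T}=\frac{32dR}{T}\le\frac1{20}.$$

*The experiment $\mathbb P_1$.* Keep the joint law of $(P,Z,J,\omega,W)$, but let action $J$ draw its rewards from $Q_J$ instead of $Q^+$. Condition on $(P,Z,J,\omega)$, and generate the rewards of every action in advance.

The event $E$ is determined by the first $\tau-1$ rewards of $J$ and the rewards of the other actions. The laws of these variables under $\mathbb P_1$ and $\mathbb P$ have divergence at most $(\tau-1)/(8d^2)\le1/200$ nats. Pinsker's inequality gives $\mathbb P_1(E)\ge\mathbb P(E)-\frac1{20}\ge0.9$.

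*The experiment $\mathbb P_0$.* Run $\mathbb P_1$, and then replace $J$ by a fresh uniform element of $A$. If $\tau>T/2$, at most one action is played $\tau$ times. Otherwise $\tau>d^2/25$, and at most $25T/d^2$ actions are. So $\mathbb P_0(E)\le m/n$.

Under both $\mathbb P_1$ and $\mathbb P_0$, the trajectory is generated from $(Z,W,\omega)$ by the same kernel. The divergence between the two laws of $(Z,J,W,\omega,\text{trajectory})$ therefore equals $I(W;J\mid Z,\omega)$. Apply data processing to the indicator of $E$. The binary entropy of a probability above $0.9$ is less than $0.47$, so

$$I(W;J\mid Z,\omega)\ge0.9\log(n/m)-0.47\ge0.4\log(n/m).$$

The last step uses $n\ge2m$. ∎

### A.2 Proof of Lemma 4.7

Reveal the permutations in order, each from its last entry to its first. By the chain rule,

$$B\ge I(W;\sigma_1,\dots,\sigma_D\mid\omega)=\sum_{i,x}I(W;\sigma_i(x)\mid Z_{i,x},\omega),$$

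where $Z_{i,x}$ is the variable $Z$ in the statement.

For integers $x>K/2$, (4) gives $x/m\ge\max\{2,K/(2m)\}\ge\sqrt{K/m}$. By Lemma 4.6 and (4), each such term is at least $0.2\log(K/m)\ge L/10$. There are at least $DK/2$ such terms. ∎

### A.3 Proof of Proposition 5.1

Let $\hat\mu_a$ be the average of the $n$ mapped samples of action $a$, and let $\xi_a=\hat\mu_a-\mu_a$. Let $S$ be the set of $k$ retained actions, and let $a^*$ be an optimal action. If $a^*\notin S$, then $\hat\mu_a\ge\hat\mu_{a^*}$ for all $a\in S$. In either case,

$$\mu^*-\max_{a\in S}\mu_a\le|\xi_{a^*}|+\frac1k\sum_{a\in S}|\xi_a|.$$

The first term has expectation at most $1/(2\sqrt n)$. For the second, Jensen's inequality and Hoeffding's lemma give, for all $t>0$,

$$\exp\Big(t\,\mathbb E\frac1k\sum_{a\in S}|\xi_a|\Big)\le\frac1k\sum_{a=1}^K\mathbb Ee^{t|\xi_a|}\le\frac{2K}ke^{t^2/(8n)}.$$

Optimising $t$ bounds its expectation by $\sqrt{\ln(2K/k)/(2n)}$. The sum of the two bounds is at most $\sqrt{\ln(4K/k)/n}$.

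Choose

$$k=\max\{1,\lfloor R^2/(98^2T)\rfloor\},\qquad n=\lceil4(T/R)^2\ln(4K/k)\rceil .$$

Restricting to $S$ then costs at most $R/2$. The regret of `MOSS` within $S$ is zero if $k=1$, and at most $49\sqrt{kT}\le R/2$ otherwise. The message has $Kn\lceil\log N\rceil$ bits, and $\ln(4K/k)\lesssim L$. ∎

### A.4 Proof of Proposition 5.2

*Step 1: bounded functions with prescribed correlations.* Assign the $Kd^2$ pairs $(i,x)\in[d^2]\times[K]$ to distinct points of a binary field with fewer than $2Kd^2$ elements. Let $\Omega$ be the set of polynomials of degree at most 3 over this field. For $\iota\in\Omega$, let $\chi_{i,x}(\iota)=\pm1$ encode the first bit of the value of $\iota$ at the point $(i,x)$. For uniform $\iota$, these signs are uniform and 4-wise independent.

For $V=\sum\beta_{i,x}\chi_{i,x}$, we therefore have $\mathbb EV^2=\|\beta\|_2^2$ and $\mathbb EV^4\le3\|\beta\|_2^4$. Hölder's inequality gives

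$$\mathbb E|V|\ge\frac{(\mathbb EV^2)^{3/2}}{(\mathbb EV^4)^{1/2}}\ge\frac{\|\beta\|_2}{\sqrt3}.$$

Consider the set of vectors $(\mathbb E f\chi_{i,x})_{i,x}$, over all $f:\Omega\to[-1,1]$. It is compact and convex, and its support function is $\beta\mapsto\mathbb E|V|$. So it contains the Euclidean ball of radius $1/\sqrt3$.

*Step 2: the base model.* Let $\ell=\lfloor\log(N/|\Omega|)\rfloor$. We have $2Kd^2\le(KT/R)^2/2$, so $|\Omega|\le\sqrt N/16$ and $\ell\ge\frac12\log N$. Embed $\Omega\times\{\pm1\}^\ell$ in $[N]$. The unused values get probability zero, and every reward map below sends them to $0$.

Draw independent uniform permutations $\sigma_{h,i}$ of $[K]$, for $h\in[\ell]$ and $i\in[d^2]$. For each $a$ and $h$, Step 1 provides a function $f_{a,h}:\Omega\to[-1,1]$ with

$$\mathbb Ef_{a,h}\chi_{i,x}=2\Delta\,\mathbb 1\{\sigma_{h,i}(x)=a\}\qquad\text{for all }(i,x).$$

Indeed, the vector on the right has $d^2$ non-zero entries, so its norm is $2\Delta d=\frac18$.

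Let $P_a$ be the law of $(\iota,b_1,\dots,b_\ell)$. Here $\iota$ is uniform, and given $\iota$ the $b_h$ are independent signs with means $f_{a,h}(\iota)$.

*Step 3: the reward maps.* Let

$$\alpha_{h,i,x}(\iota,b)=\tfrac12\big(1+b_h\chi_{i,x}(\iota)\big).$$

Under this map, action $\sigma_{h,i}(x)$ is Bernoulli with mean $\frac12+\Delta$. Every other action is Bernoulli with mean $\frac12$. The divergence in Def. 4.5 is at most $\Delta^2/(\frac14-\Delta^2)\le1/(8d^2)$.

Given the variable $Z$ of Lemma 4.7, the action $\sigma_{h,i}(x)$ is uniform on the $x$ actions not yet revealed by that permutation. So Lemma 4.7 applies with $D=\ell d^2$, and $B\ge\ell d^2KL/20$. ∎

### A.5 Proof of Proposition 5.4

We give a construction that also serves for Prop. 5.8.

*The interval construction.* Split the positions $1,\dots,n$ into $d$ consecutive blocks. In each block $i$, give each action $a$ a non-empty interval $[l_{a,i},r_{a,i}]$ of positions. Label $2n+3$ consecutive base values by $-(n+1),\dots,n+1$, and put

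$$P_a=\frac14\big(\delta_{-(n+1)}+\delta_0+\delta_{n+1}\big)+\frac1{8d}\sum_{i=1}^d\big(\delta_{-l_{a,i}}+\delta_{r_{a,i}}\big).$$

For a position $x$, let $\alpha_x$ be the order-preserving map of Example 5.3. Under $\alpha_x$, action $a$ has rewards $0$ and $1$ with respective probabilities

$$\frac14+\frac{\#\{i:l_{a,i}>x\}}{8d}\qquad\text{and}\qquad\frac14+\frac{\#\{i:r_{a,i}\ge x\}}{8d}.$$

It has reward $\frac12$ with probability at least $\frac14$.

Let $x$ lie in block $i$. The two counts depend only on where the interval of $a$ in that block lies:

| Interval | Counts | Law | Mean |
|---|---|---|---|
| left of $x$ | $(d-i,\ d-i)$ | $Q^{\rm left}$ | $\frac12$ |
| right of $x$ | $(d-i+1,\ d-i+1)$ | $Q^{\rm right}$ | $\frac12$ |
| contains $x$ | $(d-i,\ d-i+1)$ | $Q^+$ | $\frac12+\Delta$ |

Each of the first two laws differs from $Q^+$ by $1/(8d)$ in exactly two probabilities. All probabilities under $Q^+$ are at least $\frac14$. Bounding KL by $\chi^2$, both divergences from $Q^+$ are at most $2\cdot4\cdot(8d)^{-2}=1/(8d^2)$.

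*The hard family.* Use blocks of length $K$. This needs $2dK+3\le KT/R\le N$ base values. Draw independent uniform permutations $\sigma_1,\dots,\sigma_d$, and give action $\sigma_i(x)$ the interval consisting of the $x$-th position of block $i$.

Take the reward map at that position, and $Z$ as in Lemma 4.7. The actions $\sigma_i(x+1),\dots,\sigma_i(K)$ are determined by $Z$ and have law $Q^{\rm right}$. The action $\sigma_i(x)$ is uniform among the remaining $x$ actions and has law $Q^+$. The others have law $Q^{\rm left}$.

So $\sigma_i(x)$ is hidden among $x$ actions, and Lemma 4.7 gives $B\ge dKL/20$. ∎

Each $P_a$ in this family is symmetric about the label $0$. This proves the claim about equal base means in Sec. 5.2.

### A.6 Proof of Lemma 5.5

For $z\in[0,1]$, let $y_z$ be the largest $y$ with $\alpha(y)\le z$, or $0$ if there is none. Since $\alpha$ preserves order,

$$F'_a(z)=F_a(y_z)=G_a(\bar F(y_z)).$$

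The index $i_z=\max\{1,\lceil M\bar F(y_z)\rceil\}$ does not depend on $a$, and it satisfies

$$G_a^-(i_z)\le F'_a(z)\le G_a^+(i_z)\qquad\text{for all }a.\tag{5}$$

The functions $G_a$ are non-decreasing, and $\frac1K\sum_aG_a(u)=u$. Their increments over $[(i-1)/M,\,i/M]$ are thus non-negative and sum to $K/M$. For $|S|\ge k/2$, this gives

$$G_S^+(i)-G_S^-(i)\le\frac K{M|S|}+\frac2d\le\frac3d\qquad\text{for all }i.\tag{6}$$

Let $U_a(\varphi)$ be the quantity (3) with a function $\varphi\le1$ in place of $\hat F-r$. The minimum in (3) exists because $G_S^+(M)>1$. Lowering $\varphi$ can only raise $U_a(\varphi)$.

Suppose that $\varphi\le F'_S$. By (5), $\hat\imath(z)\le i_z$, so $G_a^-(\hat\imath(z))\le F'_a(z)$. By (6), $G_S^-(\hat\imath(z))\ge\varphi(z)-3/d$. Since $\mu_a=\int_0^1(1-F'_a)$, we obtain

$$U_a(\varphi)\ge\mu_a,\qquad U_S(\varphi)-\mu_S\le\int_0^1(F'_S-\varphi)+\frac3d.\tag{7}$$

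Part 1 is (7) with $\varphi=\hat F-r$.

For part 2, take $\varphi=\min\{\hat F-r,F'_S\}$. Then $(U_a-\mu_a)_+\le U_a(\varphi)-\mu_a$ and $F'_S-\varphi\le r+|\hat F-F'_S|$. Apply (7), and use $\mathbb E|\hat F(z)-F'_S(z)|\le1/(2\sqrt n)$. ∎

### A.7 Proof of Proposition 5.6

Write $\mu(q)$ for the mean reward of a distribution $q$ over actions. Let $(q_p,v_p)$ be the values at the end of epoch $p$, and let $(q_{-1},v_{-1})$ be the initial values. Define

$$\varepsilon_p=\mu^*-\mu(q_p),\qquad\zeta_p=|v_p-\mu(q_p)|.$$

The difference $v_p-\mu(q_p)$ is an average of $k4^p$ martingale differences, each with variance at most $\frac14$. So $\mathbb E\zeta_p\le2^{-p-1}$. This bound also holds for $p=-1$.

Every pass at least halves $S$. An epoch therefore has at most $H$ passes, and $|\mathcal C|\le1+H+k\le3k$. Whenever a step is played, $|S|>s/2>k/2$. So Lemma 5.5 applies, and $|S|\ge2$.

*Step 1: quality of $q_p$.* Call epoch $p$ *good* if $\|\hat F-F'_S\|_\infty\le r_j$ at each of its steps. We have

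$$\lambda4^jr_j^2=\lambda(9/4)^{p-j}\ge\lambda(1+p-j).$$

Given the earlier epochs, DKW bounds the probability that the epoch is not good by

$$2H\sum_{i\ge1}e^{-2\lambda i}\le\frac2{15H}\le\frac14.$$

Let $\gamma=\mu^*-\max_{q\in\mathcal C}\mu(q)$, and follow an optimal action $a^*$ through a good epoch. There are three cases.

- If $a^*$ is never removed from $S$, then $\gamma=0$.
- If it is removed at a step $j<p$, then $\mu^*\le U_{a^*}\le v_{p-1}$. Since $q_{p-1}\in\mathcal C$, we get $\gamma\le\zeta_{p-1}$.
- If it is removed at a step $j=p$, let $S'$ be the retained subset of $S$. Then $|S'|\ge|S|/3$ and $\mu^*\le U_{a^*}\le U_{S'}$. All the differences $U_a-\mu_a$ are non-negative, so Lemma 5.5(1) gives $\gamma\le U_{S'}-\mu_{S'}\le3(2\cdot2^{-p}+3/d)$.

In any epoch, good or not, $\gamma\le\varepsilon_{p-1}$. The guarantee of `MOSS` gives $\mathbb E[\varepsilon_p-\gamma]\le49\sqrt3\cdot2^{-p}\le85\cdot2^{-p}$. Combining these bounds,

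$$\mathbb E\varepsilon_p\le92\cdot2^{-p}+\frac9d+\frac14\mathbb E\varepsilon_{p-1}.$$

Since $\varepsilon_{-1}\le1$, induction yields

$$\mathbb E\varepsilon_p\le184\cdot2^{-p}+12/d.\tag{8}$$

*Step 2: regret of a pass.* Step $0$ costs at most $\lambda$. Suppose that step $j\ge1$ is played, on the set $S_j$. Then $S_j$ contains more than half of the previous set $S_{j-1}$. Its actions also satisfy $U_a>v_{p-1}$, where $U_a$ was computed at step $j-1$. Therefore

$$\mu^*-\mu_{S_j}\le\varepsilon_{p-1}+\zeta_{p-1}+\frac2{|S_{j-1}|}\sum_{a\in S_{j-1}}(U_a-\mu_a)_+ .$$

Apply Lemma 5.5(2) conditionally on the history before step $j-1$. Since $(\lambda4^{j-1})^{-1/2}\le r_{j-1}$, the expected regret of step $j$ is at most

$$\lambda4^j\big(\mathbb E[\varepsilon_{p-1}+\zeta_{p-1}]+3r_{j-1}+6/d\big).$$

Moreover,

$$\sum_{j=1}^p4^jr_{j-1}=3\cdot2^p\sum_{j=1}^p(3/4)^{p-j}\le12\cdot2^p.$$

Together with (8), this bounds the expected regret of a pass by $O(\lambda(2^p+4^p/d))$.

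*Step 3: total regret.* As $H\lambda\le k$, the passes of epoch $p$ cost $O(k(2^p+4^p/d))$ in total. The run of `MOSS` costs $k4^p\,\mathbb E\varepsilon_p$, which obeys the same bound.

Let $p^*$ be the first $p$ with $k4^p\ge T$. The horizon is reached by the end of epoch $p^*$, and $k4^{p^*}\le4T$. Gaps are non-negative, so we may bound the regret by that of the complete epochs $0,\dots,p^*$. Summing gives $C_0(\sqrt{kT}+T/d)$ for a universal constant $C_0\ge1$.

*Step 4: parameters.* Put $C=2C_0$, $d=\lceil CT/R\rceil$ and $k=\lfloor R^2/(C^2T)\rfloor$. If $R\ge C\sqrt{\Lambda T}$, then $\Lambda\le k\le T$, and the regret is at most $R$. In this range $L=\log(KT/R^2)$ and $M/d\lesssim KT/R^2$. The sketch therefore has at most

$$K\big(1+d\log(e(1+M/d))\big)\lesssim(KT/R)L$$

bits. ∎

### A.8 Proofs of Propositions 5.7 and 5.8

*Proposition 5.7.* With $y_z$ as in App. A.6, the table gives the estimate

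$$\int_0^1\Big(1-\frac{\lfloor dF_a(y_z)\rfloor}d\Big)dz\ \in\ [\mu_a,\ \mu_a+1/d].$$

The action with the largest estimate has gap at most $1/d\le R/T$. Each row of the table is a non-decreasing sequence in $\{0,\dots,d\}$, so the table takes $K\lceil\log\binom{N+d}d\rceil$ bits. Since $NR/T\ge2$, this is $O((KT/R)\log(NR/T))$. ∎

*Proposition 5.8.* Here $m=1$ by (4), and $L=\log K$. Let $\ell=\lfloor\log(N/(4dK))\rfloor$. Since $N/(dK)\ge640$, we have $\ell\ge\frac23\log(N/(dK))$.

We use the interval construction of App. A.5. Form $\lfloor K/2\rfloor$ pairs of actions. In every block, give each pair its own fixed run of positions, labelled $0,\dots,2^\ell$. If $K$ is odd, the unpaired action gets one further position. A block has at most $K2^\ell$ positions, so $2dK2^\ell+3\le N$ base values suffice.

For every block and pair, draw an independent uniform cut $\theta\in\{0,\dots,2^\ell-1\}$. The first action of the pair gets the interval $[0,\theta]$ of its run, and the second gets $[\theta+1,2^\ell]$. List the bits of all the cuts, one cut after another, with the most significant bit first.

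Fix one of these bits, say bit $\theta_h$ of a cut $\theta$, and let $Z$ consist of all earlier bits. Take the reward map $\alpha_x$, where $x$ is the position in the run of $\theta$ with binary label $\theta_1\cdots\theta_{h-1}10\cdots0$. This map is a function of $Z$.

- If $\theta_h=1$, then $x\le\theta$. The first action has law $Q^+$ and the second has law $Q^{\rm right}$.
- If $\theta_h=0$, then $x>\theta$. The first action has law $Q^{\rm left}$ and the second has law $Q^+$.

Every other action lies on a fixed side of this run, so its law does not depend on the cuts. The optimal action is thus hidden among two actions, and given $Z$ it is in one-to-one correspondence with $\theta_h$.

Lemma 4.6 gives $I(W;\theta_h\mid Z,\omega)\ge0.4$. Summing over all bits by the chain rule,

$$B\ge0.4\,d\lfloor K/2\rfloor\ell\ge0.08\,dK\log\frac N{dK}.$$

App. A.5 also gives $B\ge0.05\,dK\log K$. Averaging the two bounds,

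$$B\ge0.025\,dK\log(N/d)\gtrsim(KT/R)\log(NR/T).\qquad∎$$

### A.9 Two-valued order-preserving maps

Such a map is a threshold. The abstracted mean of action $a$ is an increasing affine function of $P_a(Y\ge\theta)$, with slope at most 1, for some $\theta\in[N]$.

Let $g(\theta)=\max_aP_a(Y\ge\theta)$ and $d=\lceil T/R\rceil$. For $i=0,\dots,d$, the base agent sends the largest $\theta_i\in[N]$ with $g(\theta_i)\ge i/d$. It also sends an action $a_i$ that attains $g(\theta_i)$. This takes $O(d\log(KN))$ bits.

The abstracted agent finds the largest $i$ with $\theta_i\ge\theta$, which is $i=\lfloor d\,g(\theta)\rfloor$, and always plays $a_i$. Then

$$P_{a_i}(Y\ge\theta)\ge P_{a_i}(Y\ge\theta_i)\ge i/d>g(\theta)-1/d,$$

so its regret is at most $R$. ∎
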